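# Testing Simple Problems

Claude

*Autonomous unpublished manuscript*

### Finite Certificates, Undecidability, and the Busy Beaver Size of Pareto Set Models

**Abstract.** A multi-objective problem is *simple* if the Pareto set of each subproblem is a topological simplex embedded by its objectives. It has been asked whether simplicity can be estimated from finitely many approximate solutions, and how large a parametric model of such a Pareto set must be. We give a sample statistic that bounds the distance to the simple problems and tends to zero on every simple problem, for $m$ objectives and $n\ge 2m-1$ variables. For two objectives, the distance itself is computable in time polynomial in the inverse accuracy. For $n\ge4$ and $3\le m\le n+1$, however, no algorithm distinguishes simple problems from problems far from simple, even under known derivative bounds. In the same range, the worst-case size of an $\varepsilon$-accurate Bézier simplex, mesh, or ReLU network for a $C^r$-bounded simple problem is $B(\Theta(\varepsilon^{-n/r}))$, where $B$ is the busy beaver function.

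**Keywords:** multi-objective optimization, simple problem, Bézier simplex, Pareto set learning, word problem

## 1 Introduction

### 1.1 Motivation

Decomposition-based algorithms attach a solution to each weight in a simplex, and they expect nearby weights to have nearby solutions. Hamada [5] studied the simple problems as a class suited to this strategy. Their Pareto sets are glued together like the faces of the weight simplex.

To use this theory on a black-box problem, one needs two further things. The first is a way to tell from data whether the problem is simple, which is the question that closes [5]. The second is a bound on the size of a continuous weight-to-solution map, once simplicity is known. This paper treats both.

### 1.2 Related Studies

#### 1.2.1 Simplicial structure

Hamada et al. [7] proved that a smooth strongly convex problem satisfying a rank condition is *simplicial*: its Pareto set has a face-preserving parametrization by a simplex. Mizota et al. [14] obtained a continuous face-preserving surjection for every unconstrained strongly convex problem. Both results need structural knowledge of the objectives.

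#### 1.2.2 Tests and parametric models

The closest work is that of Hamada and Goto [6]. They use persistent homology to look for evidence against simplicity, assuming that a complex built from the sample has the topology of the Pareto set. They regard affirmative conclusions from a finite sample as very difficult.

Kobayashi et al. [10] showed that Bézier simplices approximate the Pareto set and front of any simplicial problem, and asked how the required degree could be understood from the problem. Pareto set learning uses neural networks for the same purpose; see, for example, [13].

#### 1.2.3 Neighbors

Our statistic uses Scarf's neighbor relation, known from integer programming and commutative algebra [1, 2]. We also borrow from those works the idea of exponentiating the coordinates to turn an order-theoretic configuration into a convex one.

#### 1.2.4 Undecidability

The word problem is a classical source of undecidability in topology. Nabutovsky [15, 16] used it to obtain non-computable lower bounds in geometry; see also Weinberger [19]. In distributed computing, Gafni and Koutsoupias [4] encoded the contraction of a loop as the existence of a face-respecting map from a triangle. Our lower bounds build on these ideas.

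### 1.3 Our Approach

An arbitrarily small perturbation can destroy simplicity, so finite data can never establish it exactly. We therefore study the uniform distance $d(f)$ from a problem $f$ to the simple problems.

To bound $d(f)$ from above, we build a simple problem out of a sample. For the negative results, we construct problems that can be perturbed into simple ones exactly when a given loop contracts. The disk filling the loop may be enormous. The perturbation that makes it the Pareto set can nevertheless be arbitrarily small together with its derivatives.

### 1.4 Contribution

We prove the following for problems with $n$ variables and $m$ objectives.

1. **Closeness to simplicity has a finite certificate** (Theorem 3.6). For $n\ge2m-1$, the largest distance between neighbors in an approximate Pareto set gives an upper bound on $d(f)$. The bound tends to zero on every simple problem.
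2. **Two objectives are tractable** (Theorem 3.7). For fixed $n$, one can compute $d(f)$ within $\varepsilon$ in time polynomial in $1/\varepsilon$. Bézier curves of degree $O(\varepsilon^{-n})$ suffice for simple problems.
3. **Three or more objectives admit no test** (Theorem 4.6). For $n\ge4$ and $3\le m\le n+1$, an algorithm that never rejects a simple problem must fail to reject some problem that is far from simple.
4. **Models have busy beaver size** (Theorem 4.8). In the same range, the worst-case model size lies between $B(c\varepsilon^{-n/r})$ and $B(C\varepsilon^{-n/r})$. The lower bound already holds for $C^\infty$-simplicial problems.

Items 1 and 3 reverse the expectation in [6]. Evidence that a simple problem is close to simple can always be found, whereas evidence that a problem is far from simple cannot. The restriction $m\le n+1$ loses nothing, since an $(m-1)$-simplex does not embed in $\mathbb R^n$ otherwise.

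### 1.5 Contents

Section 2 fixes the setting. Section 3 proves the positive results. Section 4 proves the impossibility of testing and determines the size of models. Section 5 concludes.

## 2 Preliminaries

Let $X=[0,1]^n$ and $m\ge 2$. A *problem* is a continuous map $f:X\to\mathbb R^m$ to be minimized. For a nonempty $I\subseteq\{1,\dots,m\}$, we write $f_I=(f_i)_{i\in I}$ and denote its Pareto set by $X^*(f_I)$. The standard simplex in $\mathbb R^m$ is $\Delta$, its vertices are $e_i$, and $\Delta_I=\{w\in\Delta\mid \operatorname{supp}w\subseteq I\}$.

Vector inequalities are coordinatewise, and $y<y'$ means strict inequality in every coordinate. The coordinatewise maximum is $y\vee y'$. A scalar added to a vector is added to every coordinate. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm and the associated supremum norm of maps.

**Definition 2.1** (simple problem [5]). A problem $f$ is *simple* if, for every nonempty $I$,

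- **(S1)** $X^*(f_I)$ is homeomorphic to $\Delta_I$;
- **(S2)** $f_I$ restricted to $X^*(f_I)$ is an embedding.

We put
$$d(f)=\inf\{\|f-g\|\mid g\text{ is simple}\}.$$

A $C^\infty$ problem is *smoothly simplicial* if there is a smooth embedding $\Phi:\Delta\to X$ such that, for every $I$, we have $\Phi(\Delta_I)=X^*(f_I)$ and $f_I\circ\Phi$ smoothly embeds $\Delta_I$. Such a problem is simple, and it is $C^\infty$-simplicial in the sense of [7].

**Definition 2.2** (model). A *model* is a continuous map $s:\Delta\to X$. Its *error* is
$$\operatorname{err}_f(s)=\max_I\max_{w\in\Delta_I}\operatorname{gap}_I(s(w)),\qquad \operatorname{gap}_I(x)=\max_{x'\in X}\min_{i\in I}\bigl(f_i(x)-f_i(x')\bigr).$$

Thus the error is at most $\varepsilon$ when no solution improves on $s(w)$ by more than $\varepsilon$ in all objectives of positive weight. Section 4.5 compares this notion with scalarization. The error is continuous in $s$, and
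$$|\operatorname{err}_f(s)-\operatorname{err}_g(s)|\le2\|f-g\|.\tag{1}$$

Fix an integer $r\ge1$. Let $\|f\|_{C^r}$ be the largest absolute value of a partial derivative of order at most $r$, and let $\mathcal F$ be the set of $C^r$ problems with $\|f\|_{C^r}\le1$. Its members are $n$-Lipschitz in the maximum norm. The numbers $n,m,r$ are fixed, and constants may depend on them.

A *black-box algorithm* is a Turing machine that receives a rational $\varepsilon>0$ and has an oracle for some $f\in\mathcal F$. It may request the value of $f$, or of a derivative of order at most $r$, at any rational point and to any positive rational accuracy. It must be correct for every valid choice of answers.

## 3 Evidence for Simplicity

Section 3.1 derives two properties of simple problems from the definition. Section 3.2 shows how to make a given simplex the Pareto set of a nearby problem. Sections 3.3 and 3.4 apply this to data.

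### 3.1 Covering Properties

We use the following standard form of Brouwer's theorem.

**Lemma 3.1.** *For every continuous $u:\Delta\to\mathbb R^m$, there is $w\in\Delta$ such that $u_i(w)=\max_j u_j(w)$ for all $i\in\operatorname{supp}w$.*

*Proof.* Take a fixed point of the map sending $w$ to the Euclidean projection of $w+u(w)$ onto $\Delta$. It satisfies $u(w)\cdot(e_j-w)\le0$ for all $j$. Hence $w\cdot u(w)\ge\max_ju_j(w)$. ∎

The error of a model only asks that each of its points be nearly optimal. Continuity then forces the model to cover the whole front.

**Proposition 3.2.** *If $\operatorname{err}_f(s)\le\varepsilon$, then every $x\in X$ has a weight $w$ with $f(s(w))\le f(x)+\varepsilon$.*

*Proof.* Apply Lemma 3.1 to $u=f\circ s-f(x)$. At the resulting weight, $\max_ju_j(w)=\min_{i\in\operatorname{supp}w}u_i(w)\le\varepsilon$. ∎

**Proposition 3.3.** *Let $f$ be simple.*

*(a) There is a model of error zero.*

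*(b) For distinct $x,x'\in X$, there is $x''\in X$ with $f(x'')<f(x)\vee f(x')$.*

*Proof.* Pareto optimality and (S2) give
$$x^*\in X^*(f_I),\quad f_I(x)\le f_I(x^*)\quad\Longrightarrow\quad x=x^*.\tag{2}$$
In particular, $X^*(f_I)\subseteq X^*(f_J)$ whenever $I\subseteq J$.

(a) We construct $\phi$ with $\phi(\Delta_I)\subseteq X^*(f_I)$ by induction on $|I|$. On the boundary of $\Delta_I$, the map is already defined and takes values in $X^*(f_I)$. This space is contractible by (S1), so the map extends over $\Delta_I$.

(b) Put $y=f(x)\vee f(x')$ and suppose that no $x''$ exists. Then $u=f\circ\phi-y$ has a nonnegative coordinate at every weight. Lemma 3.1 gives $w$ such that $f_I(\phi(w))\ge y_I$, where $I=\operatorname{supp}w$. By (2), $x=\phi(w)=x'$, a contradiction. ∎

### 3.2 Planting a Simplex

Call a continuous map $h:\Delta\to\mathbb R^m$ *separating* if, whenever $w\ne w'$, some $i\in\operatorname{supp}w$ satisfies $h_i(w)<h_i(w')$.

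**Lemma 3.4.** *Let $h$ be separating and let $s:\Delta\to X$ be an embedding. Suppose that $\|f\circ s-h\|<\delta$, and that every $x\in X$ has a weight $w$ with $h(w)<f(x)+\delta$. Then $d(f)\le\delta$.*

*Proof.* By Tietze's theorem, $s^{-1}$ extends to a continuous map $\omega:X\to\Delta$. The open set $O=\{x\mid\|f(x)-h(\omega(x))\|<\delta\}$ contains $s(\Delta)$. Choose a continuous $\mu:X\to[0,1]$ that vanishes exactly on $s(\Delta)$ and equals $1$ outside $O$. Put
$$g=(1-\mu)\,h\circ\omega+\mu\,(f+\delta).$$
Then $\|g-f\|\le\delta$ and $g\circ s=h$. Moreover, every $x\notin s(\Delta)$ satisfies $g(x)>h(w)$ for some $w$. Inside $O$ we may take $w=\omega(x)$, and outside $O$ this is the hypothesis. Hence every $X^*(g_I)$ lies in $s(\Delta)$.

Let $w\in\Delta_I$. If some $x\ne s(w)$ had $g_I(x)\le h_I(w)$, then some $w'\ne w$ would have $h_I(w')\le h_I(w)$. This contradicts separation. Thus $s(\Delta_I)\subseteq X^*(g_I)$, and $g_I$ is injective on $s(\Delta_I)$.

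Let $w'\notin\Delta_I$, and apply Lemma 3.1 on $\Delta_I$ to $u=h_I-h_I(w')$. At the resulting weight $w$, separation gives $u_i(w)<0$ for some $i\in\operatorname{supp}w$. Hence $h_I(w)<h_I(w')$, and $s(w')\notin X^*(g_I)$.

Therefore $X^*(g_I)=s(\Delta_I)$ for all $I$, and $g$ is simple. ∎

### 3.3 The Neighbor Test

**Definition 3.5.** An *$\eta$-sample* of $f$ is a finite set $S\subset X$ with recorded values $y(p)\in\mathbb R^m$ such that

- $\|y(p)-f(p)\|\le\eta$ for all $p\in S$;
- every $x\in X$ has some $p\in S$ with $y(p)\le f(x)+\eta$.

Points $p,p'\in S$, possibly equal, are *neighbors* if no $p''\in S$ satisfies $y(p'')<y(p)\vee y(p')$. We put
$$D(S)=\max\{\|p-p'\|\mid p,p'\text{ are neighbors}\}.$$

The second condition is the usual additive notion of an approximate Pareto set. Computing $D(S)$ takes $O(m|S|^3+n|S|^2)$ operations. In particular, the $2^m-1$ subproblems need not be examined separately.

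**Theorem 3.6.**

*(a) If $n\ge2m-1$ and $f$ is $L$-Lipschitz in the maximum norm, then every $\eta$-sample satisfies*
$$d(f)\le\eta+L\,D(S).$$

*(b) If $f$ is simple and $S_k$ is an $\eta_k$-sample with $\eta_k\to0$, then $D(S_k)\to0$.*

*Proof.* (a) Put $E_i(p)=\exp(\beta y_i(p))$. We take $\beta$ so large that $E_i(p)>4E_i(p')$ whenever $y_i(p)>y_i(p')$. Let
$$\kappa=\tfrac12\min_{i,p}E_i(p),\qquad v(w)=\min_{p\in S}w\cdot E(p)\ge2\kappa.$$
For $w\in\Delta$, let $\lambda(w)$ be the probability vector on $S$ minimizing
$$Q_w(\lambda)=\sum_p\lambda_p\,w\cdot E(p)+\kappa|\lambda|^2.$$
It is unique by strict convexity, and hence continuous in $w$.

We first show that any two points $p,p'$ in the support of $\lambda(w)$ are neighbors. Optimality gives $w\cdot E(p)+2\kappa\lambda_p\le w\cdot E(p'')+2\kappa\lambda_{p''}$ for all $p''\in S$. Hence $w\cdot E(p)\le v(w)+2\kappa\le2v(w)$, and likewise for $p'$. If $y(p'')<y(p)\vee y(p')$, then $4E(p'')<E(p)+E(p')$. Taking the inner product with $w$ gives $4v(w)<4v(w)$, which is impossible.

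Next define
$$H_i(w)=\sum_p\lambda_p(w)E_i(p)+\kappa|\lambda(w)|^2+\kappa|w-e_i|^2,$$
$$h_i=\frac{\log H_i}{\beta},\qquad s_0(w)=\sum_p\lambda_p(w)\,p.$$
A direct calculation gives
$$w\cdot H(w')=Q_w(\lambda(w'))+\kappa\bigl(|w'-w|^2+1-|w|^2\bigr).\tag{3}$$
The right-hand side has its unique minimum at $w'=w$. Therefore $H$ is separating, and so is $h$.

The last two terms of $H_i$ sum to at most $3\kappa$. With $p$ ranging over the support of $\lambda(w)$, we thus have
$$\min_p y_i(p)\le h_i(w)\le\max_p y_i(p)+\frac{\log3}{\beta}.$$
Each such $p$ is within $D(S)$ of $s_0(w)$. Consequently
$$\|f\circ s_0-h\|\le\eta+L\,D(S)+\frac{\log3}{\beta}.\tag{4}$$

For any $p\in S$ and any $w$, equation (3) gives $w\cdot H(w)\le w\cdot E(p)+2\kappa\le2\,w\cdot E(p)$. Lemma 3.1 applied to $H-2E(p)$ then yields a weight with $H(w)\le2E(p)$. Hence every $x\in X$ has a weight $w$ with
$$h(w)\le f(x)+\eta+\frac{\log2}{\beta}.\tag{5}$$

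Since $n\ge2\dim\Delta+1$, general position provides embeddings $s:\Delta\to X$ arbitrarily close to $s_0$. Given $\delta>\eta+LD(S)$, inequalities (4) and (5) with large $\beta$ allow us to apply Lemma 3.4. Thus $d(f)\le\delta$.

(b) Suppose not. Along a subsequence, there are neighbors $p_k,p_k'\in S_k$ converging to distinct points $x,x'$. Take $x''$ from Proposition 3.3(b), and take $p_k''\in S_k$ with $y(p_k'')\le f(x'')+\eta_k$. Since $y(p_k)\vee y(p_k')\to f(x)\vee f(x')$, we have $y(p_k'')<y(p_k)\vee y(p_k')$ for large $k$. This contradicts the definition of neighbors. ∎

For $n\ge 2m-1$, this gives a one-sided black-box test. Evaluate $f\in\mathcal F$ on finer and finer grids, and accept once $\eta+nD(S)<\varepsilon$. Every simple problem is eventually accepted, and no problem with $d(f)\ge\varepsilon$ is ever accepted.

### 3.4 Two Objectives

For two objectives, we can also bound $d(f)$ from below.

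**Theorem 3.7.** *Let $m=2$ and $n\ge1$.*

*(a) A black-box algorithm computes $d(f)$ within $\varepsilon$ in time polynomial in $1/\varepsilon$.*

*(b) Every simple $f\in\mathcal F$ has a polynomial model of degree $O(\varepsilon^{-n})$ and error at most $\varepsilon$.*

*Proof.* (a) Let $\eta$ be the reciprocal of a positive integer, and let $\Gamma$ be the grid of spacing $\eta/n$ in $X$. Then $f$ varies by at most $\eta$ on each grid cube. For $p\in\Gamma$, obtain $y(p)\in\eta\mathbb Z^2$ within $\eta$ of $f(p)$.

For a nonnegative multiple $\delta$ of $\eta$, define a directed graph as follows.

- A *state* is a pair $(p,z)\in\Gamma\times\eta\mathbb Z^2$ such that $\|y(p)-z\|\le\delta$ and no $p'\in\Gamma$ has $y(p')+\delta<z$.
- A *move* shifts $p$ along a grid edge, increases $z_1$ by $\eta$, or decreases $z_2$ by $\eta$.
- A state is *initial* if $z_1\le\min_\Gamma y_1+\delta$, and *final* if $z_2\le\min_\Gamma y_2+\delta$.

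Let $\hat\delta$ be the least $\delta$ admitting a path from an initial state to a final state. We claim that
$$\hat\delta-6\eta\le d(f)\le\hat\delta+2\eta.\tag{6}$$
This proves (a), because $d(f)\le1$, and so only $O(1/\eta)$ graphs with $O(\eta^{-n-2})$ states each have to be searched.

For the first inequality, let $g$ be simple with $\|g-f\|=\delta_0$. By (2), $g_1$ is injective on the arc $X^*(g)$. Parametrize this arc by $s:[0,1]\to X$ so that $h=g\circ s$ has $h_1$ increasing and $h_2$ decreasing. By compactness, every solution is dominated or matched by a Pareto solution. Hence $s(0)$ minimizes $g_1$ and $s(1)$ minimizes $g_2$.

Take a sufficiently fine partition $(t_j)$ of $[0,1]$. Round $s(t_j)$ to a nearest grid point $p_j$, and round $h(t_j)$ down to $z_j\in\eta\mathbb Z^2$. Move from $p_j$ to $p_{j+1}$ within one grid cube, and then from $z_j$ to $z_{j+1}$. Every intermediate pair $(p,z)$ satisfies
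$$\|y(p)-f(s(t_j))\|\le3\eta,\qquad\|z-h(t_j)\|\le2\eta.$$
For $\delta\ge\delta_0+5\eta$ these pairs are states, since $y(p')+\delta<z$ would imply $g(p')<h(t_j)$. The first is initial and the last is final. Thus $\hat\delta\le\delta_0+6\eta$.

For the second inequality, take a path for $\hat\delta$. If it leaves a state $(p,z)$ and later reaches $(p,z')$, keep the grid point equal to $p$ in between. The intermediate values of $z$ lie in the box spanned by $z$ and $z'$, so the new pairs are states. We may therefore assume that the grid point follows a simple path with pauses. Linear interpolation gives maps $s,h$ on $[0,1]$ such that $h_1$ is nondecreasing, $h_2$ is nonincreasing, and $\|f\circ s-h\|\le\hat\delta+2\eta$.

Given $x\in X$, let $p'$ be a vertex of its grid cube and put $b=y(p')+\hat\delta$. Consider the last state on the path with $z_1\le b_1$. Either it ends the path, or its successor has $z_1>b_1$ and the same $z_2$. In both cases $z_2\le b_2$. Hence $z\le b\le f(x)+\hat\delta+2\eta$.

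Arbitrarily small perturbations make $s$ an embedding and both coordinates of $h$ strictly monotone. Then $h$ is separating under the identification $t\mapsto(1-t,t)$. Lemma 3.4 completes the proof of (6).

(b) Construct the grid walk above with $g=f$, and erase its loops. The remaining path lies within $O(\eta)$ of $X^*(f)$, and its ends lie within $O(\eta)$ of the two minimizers. It is therefore a model of error $O(\eta)$. Its length is $O(\eta^{1-n})$, since no grid point is visited twice. Parametrize it at constant speed. Jackson's theorem gives a polynomial curve of degree $O(\eta^{-n})$ within $\eta$ of it. Shrinking this curve toward the center of $X$ by a factor $1-O(\eta)$ puts it inside $X$ and keeps the error $O(\eta)$. ∎

## 4 Three or More Objectives

Throughout this section, $n\ge4$ and $3\le m\le n+1$. Section 4.1 relates simplicity to the contraction of a loop. Section 4.2 encodes a program in that loop. Sections 4.3 and 4.4 prove the main theorems, and Section 4.5 translates them to scalarization.

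### 4.1 Ring Problems

Our problems consist of a position function and a distance function, as in the WFG suite [9].

Let $a_1,a_2,a_3$ be the vertices of an equilateral triangle inscribed in the unit circle $S^1\subset\mathbb R^2$, and put $a_i=a_3$ for $i\ge4$. Let $\mathbb D^k$ be the closed unit ball of $\mathbb R^k$. Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and is positive exactly on $[0,1)$.

**Definition 4.1** (ring problem). Let $\tau:S^1\times\mathbb D^{n-1}\to\operatorname{Int}X$ be a smooth embedding. Call its image the *tube* and $\gamma=\tau(\cdot,0)$ the *core*. Let $q:X\to[0,1]$ be smooth and vanish on the tube. Define the smooth map $\pi:X\to\mathbb R^2$ by
$$\pi(\tau(\theta,z))=\chi(|z|)\,\theta,\qquad \pi=0\text{ outside the tube}.$$
The associated *ring problem* is
$$f_i(x)=|\pi(x)-a_i|^2+q(x)\qquad(i=1,\dots,m).$$

**Lemma 4.2.** *If a ring problem has a model of error less than $1/4$, then its core is null-homotopic in $\{q<1\}$.*

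*Proof.* Let $T_I=\operatorname{conv}\{a_i\mid i\in I\}$. Given $x$, let $p$ be the point of $T_I$ nearest to $\pi(x)$. For $i\in I$, convexity gives
$$|\pi(x)-a_i|^2\ge|p-a_i|^2+|\pi(x)-p|^2.$$
The tube is mapped onto $\mathbb D^2$, so some $x'$ has $\pi(x')=p$ and $q(x')=0$. Therefore
$$\operatorname{gap}_I(x)\ge q(x)+\operatorname{dist}(\pi(x),T_I)^2,\tag{7}$$
where the distance is Euclidean.

Restrict the model $s$ to the triangle $\Delta_{\{1,2,3\}}$. By (7), its image lies in $\{q<1\}$. On each edge $\Delta_{\{i,j\}}$, the point $\pi(s(w))$ lies in the open $1/2$-neighborhood of $[a_i,a_j]$. This neighborhood is convex and misses the origin. Hence, on the boundary of the triangle, the straight homotopy from $\pi(s(w))$ to $\sum_iw_ia_i$ avoids the origin.

It follows that the boundary loop of $s$ lies in the tube and that its $S^1$-coordinate has degree $\pm1$. Up to orientation, it is homotopic to $\gamma$ within the tube. The map $s$ contracts it in $\{q<1\}$. ∎

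For the converse, we use two standard facts of differential topology.

- In a manifold of dimension at least four, homotopic smooth embeddings of a circle are isotopic [20]. The isotopy extends to a compactly supported ambient isotopy [8, Ch. 8].
- Two closed tubular neighborhoods of a closed submanifold differ by a compactly supported ambient isotopy and a fiberwise orthogonal map [12, Ch. III].

**Lemma 4.3.** *Suppose that $q$ vanishes on an open set $\Omega\subseteq\operatorname{Int}X$ containing the tube, and that the core is null-homotopic in $\Omega$. Then the ring problem is a $C^r$-limit of smoothly simplicial problems.*

*Proof.* Consider the standard tube in $\mathbb R^2\times\mathbb R^{n-2}$,
$$\tau_0(\theta,z)=\bigl((1+z_1/2)\,\theta,\ z_2/2,\dots,z_{n-1}/2\bigr).$$
Place the ball of radius $3$ inside the component of $\Omega$ containing $\gamma$ by a similarity. The two cores are then homotopic in $\Omega$. By the facts above, there is a diffeomorphism $\Psi$ of $\mathbb R^n$ that maps the ball of radius $3$ into $\Omega$ and satisfies
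$$\Psi(\tau_0(\theta,z))=\tau(\theta,O_\theta z)$$
for some orthogonal matrices $O_\theta$. Write $\Psi^{-1}=(\xi,\zeta)$, with $\xi\in\mathbb R^2$ and $\zeta\in\mathbb R^{n-2}$.

The map $\pi$ depends on $z$ only through $|z|$. On the disk $P=\{|\xi|\le1,\ \zeta=0\}\subset\Omega$, we therefore have
$$\pi=\chi\bigl(2-2|\xi|\bigr)\frac{\xi}{|\xi|},$$
read as zero for $|\xi|\le1/2$. For $\delta>0$, define
$$\Pi=(\pi+\delta\xi,\ \delta\zeta):X\to\mathbb R^n.$$
On $P$, the first component is radial. Its profile $t\mapsto\chi(2-2t)+\delta t$ has derivative at least $\delta$. Hence $\Pi$ maps $P$ diffeomorphically onto $(1+\delta)\mathbb D^2\times\{0\}$.

In the coordinates $(\xi,\zeta)$, the Jacobian of $\Pi$ is block triangular, so it is invertible along $P$. Since $P$ is compact, $\Pi$ is a diffeomorphism from a neighborhood $W\subseteq\Omega$ of $P$ onto an open set. Choose $0<\kappa\le\delta$ with $\mathbb D^2\times\kappa\mathbb D^{n-2}\subset\Pi(W)$.

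Put $A_i=(a_i,0)$ for $i\le3$, and $A_i=(a_3,\kappa e_{i-3})$ for $i\ge4$, where $e_j$ now denotes the standard basis of $\mathbb R^{n-2}$. This is possible because $m-3\le n-2$. The points $A_i$ are affinely independent, so
$$\Phi(w)=(\Pi|_W)^{-1}\Bigl(\sum_iw_iA_i\Bigr)$$
is a smooth embedding of $\Delta$. Choose a smooth $\rho\ge0$ that vanishes exactly on $\Phi(\Delta)$, and scale it so that $\|\rho\|_{C^r}\le\delta$. Define
$$g_i=|\Pi-A_i|^2+q+\rho.$$
The functions $\xi,\zeta$ do not depend on $\delta$. Hence $g\to f$ in $C^r$ as $\delta\to0$.

It remains to find the Pareto sets of $g$. For $w\in\Delta_I$, we have
$$\sum_iw_ig_i=\Bigl|\Pi-\sum_iw_iA_i\Bigr|^2+q+\rho+\text{const}.$$
The unique minimizer is $\Phi(w)$, so $\Phi(\Delta_I)\subseteq X^*(g_I)$.

Conversely, given $x$, let $p=\sum_{i\in I}w_iA_i$ be the point of $\operatorname{conv}\{A_i\mid i\in I\}$ nearest to $\Pi(x)$. For all $i\in I$,
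$$g_i(x)\ge g_i(\Phi(w))+|\Pi(x)-p|^2+\rho(x).$$
Thus $x$ is dominated unless $\rho(x)=0$ and $\Pi(x)=p$, that is, unless $x=\Phi(w)$. Hence $X^*(g_I)=\Phi(\Delta_I)$.

Finally, the differences $|p-A_i|^2-|p-A_j|^2$ with $i,j\in I$ are affine in $p$, and they determine $p$ in the affine hull of the $A_i$, $i\in I$. So $g_I\circ\Phi$ smoothly embeds $\Delta_I$. ∎

### 4.2 Encoding a Program

We now make the core spell a word in a group. To obtain the sharp exponent, we must fit a word of length about $\ell^n$ into $X$ using features of size about $1/\ell$.

**Lemma 4.4.** *Let $G$ be a finitely presented group. There is a constant $C_0$ with the following property. For every word $u$ in the generators and their inverses, and every positive integer $\ell$ with $\ell^n\ge|u|+C_0$, there is a ring problem $f$ such that:*

*(a) $\|f\|_{C^r}\le C_0\ell^r$;*

*(b) if $u=1$ in $G$, the hypotheses of Lemma 4.3 hold;*

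*(c) if $u\ne1$ in $G$, the core is not null-homotopic in $\{q<1\}$;*

*(d) $f$ and its derivatives can be computed to any accuracy from $u$ and $\ell$.*

*Proof.* We first work in $\mathbb R^n=\mathbb R\times\mathbb R^{n-1}$, with coordinates $(t,v)$ and Euclidean distances. Put $J=|u|$.

*Step 1: a polyhedron with fundamental group $G$.* That one exists in $\mathbb R^4$ is classical (see [3]). We recall a construction because we need its shape.

Let $\Sigma$ be a planar polygonal disk with one hole for each generator, and let $H=\Sigma\times[0,1]\subset\mathbb R^3\subseteq\mathbb R^{n-1}$. Draw the relators as closed polygons in general position in $\Sigma$. Lift them to disjoint ranges of height in $H$, letting each lift descend steadily and then close up by a vertical segment. The resulting link $\Lambda$ has a descending diagram, so it is trivial in $\mathbb R^3$. It therefore bounds a union $V$ of disjoint polyhedral disks in $\mathbb R^3$. Put
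$$K=(\{0\}\times H)\cup([-1,0]\times\Lambda)\cup(\{-1\}\times V).$$
This is $H$ with a 2-cell attached along each relator, so its fundamental group is $G$.

All vertices can be chosen rational. After a translation, $0\in H\subset\{v_1\ge0\}$. Some neighborhood of $K$ retracts onto $K$. By scaling $K$ and $H$, we may assume that this neighborhood contains the $(R_0+2)$-neighborhood of $K$, where $R_0$ is the absolute constant of the next step.

*Step 2: the tube.* In the $(t,v_1)$-plane, join the segments $[-1,J+1]\times\{0\}$ and $[-1,J+1]\times\{-6\}$ into a smooth closed curve, using two U-turns of a fixed shape. Choose the shape so that the closed normal tube of radius $1$ in $\mathbb R^n$ is embedded. This tube lies in the open $R_0$-neighborhood of $[0,J]\times\{0\}$, for an absolute integer $R_0$. Identify the curve with $S^1$ at constant speed.

For each generator and each inverse, fix a smooth loop $[0,1]\to H$ that represents it and equals $0$ near both ends. Concatenate these loops to obtain $c_u:[0,J]\to H$, which spells $u$. For $0\le t\le J$, translate the fiber $\{t\}\times\mathbb D^{n-1}$ of the tube by $(0,c_u(t))$. Since $H\subset\{v_1\ge0\}$, the tube remains embedded. This defines $\tau$ and $\pi$.

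*Step 3: the distance function.* Let $Z=K\cup([0,J]\times H)$, and let $\Omega$ be its open $R_0$-neighborhood. It contains the tube. Let $q$ be the convolution of
$$\min\bigl\{1,\max\{0,\operatorname{dist}(\cdot,Z)-R_0-\tfrac12\}\bigr\}$$
with a fixed mollifier of radius $1/4$. Then $q=0$ on $\Omega$, and $\{q<1\}$ lies in the $(R_0+2)$-neighborhood of $Z$.

The core consists of the graph of $c_u$ and a return path in the convex $R_0$-neighborhood of $[0,J]\times\{0\}$. Straighten the return path and then slide $t$ to $0$. This is a homotopy in $\Omega$ from the core to the loop $c_u$ in $\{0\}\times H$. If $u=1$, that loop contracts in $K\subset\Omega$, which gives (b).

The map $(t,v)\mapsto(\min\{t,0\},v)$ is 1-Lipschitz, maps $Z$ onto $K$, and fixes $K$. Followed by the retraction of Step 1, it retracts $\{q<1\}$ onto $K$. A contraction of the core in $\{q<1\}$ therefore implies $u=1$, which gives (c).

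Up to translation, the tube is assembled from finitely many fixed pieces, and its $S^1$-coordinate changes at bounded speed. Hence $\pi$ has $C^r$-norm bounded independently of $u$. The same holds for $q$ by its definition. Both $\pi$ and $1-q$ have compact support in the open cylinder
$$\{-R<t<J+R,\ |v|<R\},$$
for an integer $R$ independent of $u$.

*Step 4: folding into a cube.* Cut the cylinder into $J+2R$ slabs of length $1$. Fix a cube of sufficiently large side $E$ and two smooth embeddings of a slab into it. One joins the centers of opposite facets, and the other joins the centers of adjacent facets. We require that they meet the boundary of the cube only in the end disks. We also require that near each end they are isometries taking coordinate directions to coordinate directions.

An $\ell\times\dots\times\ell$ array of such cubes has a Hamiltonian path. Suppose that $\ell^n\ge J+2R$. Because the cross-section is a round ball, copies of the two embeddings, composed with coordinate permutations and reflections, fit together along this path. They give a smooth embedding of the open cylinder into $[0,E\ell]^n$.

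Transport $\tau,\pi,q,\Omega$ by this embedding, and put $\pi=0$ and $q=1$ elsewhere. Only finitely many local forms occur, so the $C^r$-norms remain bounded. Rescaling $[0,E\ell]^n$ to $X$ gives (a) and preserves (b) and (c).

The finitely many fixed ingredients can all be built from rational data and the standard bump function. The construction then uses only composition, integration, and inversion of explicit smooth embeddings. This gives (d). ∎

Fix a universal Turing machine $U$ with binary inputs and nonnegative integer outputs. Here *universal* means that every partial computable function has the form $b\mapsto U(b_0b)$ for some fixed string $b_0$.

We use the Novikov–Boone theorem in Boone's explicit form [17, Ch. 12]. There are a finitely presented group $G$ and a computable map $b\mapsto u_b$ such that
$$|u_b|=O(|b|+1),\qquad u_b=1\text{ in }G\iff U\text{ halts on }b.\tag{8}$$
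The length bound holds because $u_b$ is the commutator of one generator with the conjugate of another by the word describing the initial configuration.

**Proposition 4.5.** *There are positive rationals $c_1,c_2$ with the following property, where $\varepsilon_\ell=c_2\ell^{-r}$. For all large $\ell$ and all $b$ with $|b|\le c_1\ell^n$, there is a problem $f^{b,\ell}\in\mathcal F$, computable with its derivatives from $(b,\ell)$, such that:*

*(a) if $U$ halts on $b$, then $f^{b,\ell}$ is a $C^r$-limit of smoothly simplicial problems in $\mathcal F$;*

*(b) otherwise, every model of $f^{b,\ell}$ has error at least $25\varepsilon_\ell$, and $d(f^{b,\ell})\ge\varepsilon_\ell$.*

*Proof.* By (8), Lemma 4.4 applies to $u_b$ when $c_1$ is small. Multiply the resulting ring problem by $100\varepsilon_\ell$. For small $c_2$, the product has $C^r$-norm at most $1/2$. Lemma 4.3 then gives (a), and Lemma 4.2 gives the first claim of (b). The second claim follows from (1) and Proposition 3.3(a). ∎

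### 4.3 Impossibility of Testing

**Theorem 4.6.** *Let $n\ge4$, $3\le m\le n+1$, and $r\ge1$. No black-box algorithm, even a randomized one with unlimited running time, satisfies both of the following for all rational $\varepsilon>0$ and all $f\in\mathcal F$:*

*(i) if $f$ is smoothly simplicial, it rejects with probability at most $1/3$;*

*(ii) if $d(f)\ge\varepsilon$, it rejects with probability at least $2/3$.*

*Proof.* Suppose that such an algorithm exists. Given $b$, choose $\ell$ as in Proposition 4.5, and run the algorithm on $f^{b,\ell}$ with $\varepsilon=\varepsilon_\ell$. Answer each query by a fixed computable rule, with half the permitted error.

Let $\mathcal R$ be the set of $b$ for which the rejection probability exceeds $1/2$. Membership in $\mathcal R$ is witnessed by finitely many finite runs. Hence $\mathcal R$ is recursively enumerable.

If $U$ does not halt on $b$, then $b\in\mathcal R$ by (ii). Suppose that $U$ halts on $b$ and $b\in\mathcal R$. The witnessing runs contain finitely many queries. Their answers are valid for every problem sufficiently $C^r$-close to $f^{b,\ell}$. By Proposition 4.5(a), one such problem is smoothly simplicial and lies in $\mathcal F$. This contradicts (i).

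Thus $\mathcal R$ is the set of inputs on which $U$ does not halt. That set is not recursively enumerable, a contradiction. ∎

*Remark.* The obstacle is computational. Since $|d(f)-d(g)|\le\|f-g\|$, a grid of $O(\varepsilon^{-n})$ rounded evaluations determines $d(f)$ within $\varepsilon/3$. A finite table of correct answers therefore exists for each $\varepsilon$, but it cannot be computed from $\varepsilon$.

Homology does not detect the obstruction in Lemma 4.2. The word $u_b$ is a commutator, so the core is null-homologous in $\Omega$ whether or not $U$ halts.

### 4.4 Size of Models

**Definition 4.7.** A *model family* is a sequence $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ of sets of models with two properties.

- The union is uniformly dense in the set of all models.
- We have $\mathcal M_k=\{s_\theta\mid\theta\in\Theta_k\}$, where semialgebraic descriptions over $\mathbb Q$ of $\Theta_k$ and of the graph of $(\theta,w)\mapsto s_\theta(w)$ can be computed from $k$.

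Let $N(\varepsilon)$ be the least $k$ such that every simple $f\in\mathcal F$ has a model in $\mathcal M_k$ of error at most $\varepsilon$.

Examples are Bézier simplices of degree at most $k$, piecewise linear maps on triangulations with at most $k$ vertices, and ReLU networks with at most $k$ units. In each case, the parameters are arbitrary real numbers subject to the image lying in $X$.

For a polynomial problem $F$ with rational coefficients and a rational $\varepsilon$, the statement
$$\exists s\in\mathcal M_k:\ \operatorname{err}_F(s)\le\varepsilon\tag{9}$$
is a first-order sentence over the reals. It is therefore decidable by Tarski's theorem [18].

The *busy beaver function* $B(t)$ is the largest output of $U$ on a halting input of length at most $t$. It eventually exceeds every computable function.

**Theorem 4.8.** *Let $n\ge4$, $3\le m\le n+1$, and $r\ge1$. For every model family, there are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*
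$$B\bigl(c\,\varepsilon^{-n/r}\bigr)\ \le\ N(\varepsilon)\ \le\ B\bigl(C\,\varepsilon^{-n/r}\bigr).$$
*The same bounds hold if $N$ is defined using only smoothly simplicial problems.*

*Proof.* *Upper bound.* By monotonicity, it suffices to treat $\varepsilon=2^{-j}$. Enumerate the rational polynomial problems of $C^r$-norm less than $2$. Retain a problem if its uniform distance from every previously retained problem exceeds $\varepsilon/10$. Both conditions are decidable by Tarski's theorem.

By Kolmogorov and Tikhomirov [11], an $(\varepsilon/10)$-separated subset of a fixed $C^r$-ball on $[0,1]^n$ has at most $2^{O(\varepsilon^{-n/r})}$ elements. Each retained problem is thus specified by $j$ and an index of $O(\varepsilon^{-n/r})$ bits. Since polynomials are dense in $C^r$, every $f\in\mathcal F$ lies within $\varepsilon/5$ of a retained problem $F$.

Let $f$ be simple. By Proposition 3.3(a) and (1), some model has $F$-error at most $2\varepsilon/5$. By density, some $\mathcal M_k$ contains a model of $F$-error at most $\varepsilon/2$. A program of length $O(\varepsilon^{-n/r})$ reconstructs $F$, decides (9) at accuracy $\varepsilon/2$ for $k=1,2,\dots$, and prints the first successful $k$. Hence this $k$ is at most $B(C\varepsilon^{-n/r})$. The corresponding model has $f$-error at most $\varepsilon/2+2\varepsilon/5<\varepsilon$.

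*Lower bound.* Put $t=c_1\ell^n$. We claim that $\ell$ and any integer $k\ge N(\varepsilon_\ell)$ allow us to decide whether $U$ halts on each $b$ with $|b|\le t$.

Compute a rational polynomial problem $F$ within $\varepsilon_\ell$ of $f^{b,\ell}$, for instance by Bernstein approximation. There are two cases.

- If $U$ halts on $b$, there is a smoothly simplicial $g\in\mathcal F$ within $\varepsilon_\ell$ of $f^{b,\ell}$. Some $s\in\mathcal M_k$ has $\operatorname{err}_g(s)\le\varepsilon_\ell$. By (1), $\operatorname{err}_F(s)\le5\varepsilon_\ell$.
- If $U$ does not halt on $b$, Proposition 4.5(b) and (1) give $\operatorname{err}_F(s)\ge23\varepsilon_\ell$ for every model $s$.

Deciding (9) at accuracy $5\varepsilon_\ell$ proves the claim. By running the halting inputs, we can then compute $B(t)+1$ from $\ell$ and $k$.

Suppose that $N(\varepsilon_\ell)\le B(t/2)$. Then a program of length at most $t/2$ prints a suitable $k$. Hence a program of length $t/2+O(\log\ell)$ prints $B(t)+1$. For large $\ell$ this length is at most $t$, contradicting the definition of $B$. Therefore
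$$N(\varepsilon_\ell)>B(c_1\ell^n/2)$$
for all large $\ell$.

Given a small $\varepsilon$, take the largest $\ell$ with $\varepsilon_\ell\ge\varepsilon$. Then $N(\varepsilon)\ge N(\varepsilon_\ell)$, and $\ell^n$ is at least a constant multiple of $\varepsilon^{-n/r}$. This proves the lower bound, and only smoothly simplicial problems were used. ∎

### 4.5 Relation to Scalarization

Our notion of error is weak, so the lower bound carries over to the usual uniform notions of accuracy.

**Parametrizations.** Suppose that a model is uniformly within $\varepsilon$ of a face-preserving parametrization of the Pareto set of $f\in\mathcal F$. Then its error is at most $n\varepsilon$. The approximation theorem of [10] therefore has no computable rate for Pareto sets over the simplicial problems in $\mathcal F$.

**Scalarized objectives.** If $s(w)$ minimizes the weighted sum within $\varepsilon$ for every $w$, then $\operatorname{err}_f(s)\le\varepsilon$.

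For the Tchebyshev function $f_w=\max_iw_i(f_i-z_i)$, let $z$ be the ideal point and suppose $f_i-z_i\le M$. If $x'$ improves on $x$ by $\alpha>0$ in all objectives of positive weight, then
$$f_w(x')\le(1-\alpha/M)f_w(x),\qquad f_w(x)\ge\alpha/m.$$
Hence minimizing every $f_w$ within $\varepsilon$ gives error at most $\sqrt{mM\varepsilon}$. Our hard problems have $M=O(\varepsilon_\ell)$, so the lower bound holds with the same exponent.

**Populations.** Consider a population indexed by the vertices of a triangulation of $\Delta$. Suppose that each member has gap at most $\varepsilon$ for the support of its weight, and that adjacent members are within distance $\varepsilon$. Linear interpolation then has error at most $(n+1)\varepsilon$. Such populations also need busy beaver size in the worst case.

Without the adjacency requirement, a grid of $O(\varepsilon^{-n})$ points covers the front within $\varepsilon$. The cost comes entirely from gluing the solutions together continuously.

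## 5 Conclusions

We have studied the estimation problem for simplicity through the distance $d(f)$. When $n\ge2m-1$, a finite approximate Pareto set certifies closeness to simplicity, and the certificate succeeds on every simple problem once the sample is accurate enough. With two objectives, the distance can be computed and small models exist. With at least three objectives and four variables, no two-sided test exists. The worst-case size of a model is then the busy beaver function of the metric entropy of the problem class, up to a constant factor in the argument.

Our results on testing and model size leave three pairs undecided, namely $(n,m)=(2,3)$, $(3,3)$, and $(3,4)$. We also do not know the least dimension in which the bound of Theorem 3.6(a) holds.

The lower bounds concern uniform error in the worst case, and the hard problems are extremely flat along part of their Pareto sets. They show that simplicity and upper bounds on derivatives cannot by themselves guarantee a model of computable size. Such a guarantee needs further information, for example a lower bound on curvature or a small observed value of $D(S)$.
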